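# Retrocausal Sum Capacity of a Quantum Channel: The Exact Worst-Case Cost of Separating the Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Lloyd, and Wilde determined the rate at which one sender can signal into the past through a noisy postselected closed timelike curve. We ask how much of this rate survives when the entrance is divided among $m$ senders who cannot signal to one another, but who receive noiseless quantum memories from the receiver. For every finite-dimensional quantum channel, we prove that the sum capacity is at least the single-sender capacity divided by $h_m+h_{m-1}$, where $h_m=1+\frac12+\dots+\frac1m$. We construct channels showing that this constant is optimal for every $m$. For channels with classical output, the optimal constant is $h_m$. For classical channels, we also find single-letter capacity regions with quantum and with classical memories. The supremum of the ratio of the two sum capacities is $(1+o(1))\ln m$ as $m\to\infty$.

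---

***Introduction***—In the postselected model of closed timelike curves (P-CTCs) [1], a system reaches its own past by postselected teleportation. Ji, Lloyd, and Wilde [2] recently studied noisy P-CTCs as media for communication, building on work on postselected channel coding [3]. They showed that a P-CTC whose noise is a quantum channel $\mathcal N$ carries $C_{\rm retro}(\mathcal N)=I_{\max}(\mathcal N)+I_{\rm doe}^\infty(\mathcal N)$ bits per use into the past. The two terms are the max-information [4] and the regularized Doeblin information [5].

In their optimal strategy the receiver guesses the message. The sender later makes the causal loop as likely as possible if the guess was right, and as unlikely as possible otherwise. This needs one party who knows the whole message and controls the whole entrance. In this paper we divide the entrance among $m$ senders with independent messages, and we determine exactly what fraction of $C_{\rm retro}$ can be guaranteed to them in total.

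The forward-in-time counterpart is the multiple-access channel [6]. There, no channel-independent fraction can be guaranteed for the unassisted sum capacity, even with two senders [7]. Entanglement between the senders can enlarge the forward capacity region of a classical channel [8]. The region with nonsignaling assistance was studied in Ref. [9] and determined in Ref. [10]. We know of no earlier treatment of several senders in the retrocausal setting.

***Noisy P-CTCs***—All systems are finite dimensional, and logarithms are binary unless written $\ln$. Closing the P-CTC $\mathcal N_{A\to B}$ with a completely positive map $\mathcal K_{B\to A}$ gives a loop of *weight*

$$F(\mathcal K):=d_A^2\operatorname{Tr}\big[\Phi_{AA'}\,(\mathcal K\circ\mathcal N)[\Phi_{AA'}]\big],$$

where $\Phi$ is the maximally entangled state. The weight is linear in $\mathcal K$ and multiplicative over parallel uses. Probabilities are obtained by normalizing weights.

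Over channels $\mathcal K$, the largest and smallest weights are $F_{\max}=2^{I_{\max}}$ and $F_{\min}=2^{-I_{\rm doe}}$ [4,5]. The capacity formula of Ref. [2] can therefore be written as

$$C_{\rm retro}(\mathcal N)=\sup_{n\ge1}\frac1n\log\frac{F_{\max}(\mathcal N^{\otimes n})}{F_{\min}(\mathcal N^{\otimes n})}.\tag{1}$$

***Retrocausal multiple access***—Let $A=A_1\cdots A_m$. Borrowing the characters of Ref. [2], we call the senders *fathers* and the receiver the *daughter*. Father $i$ controls $A_i$ and holds a message $u_i\in\{1,\dots,M_i\}$.

In an $n$-use code, the daughter applies an instrument $(\mathcal D_{\hat u})_{\hat u}$ from $B^n$ to noiseless memories $L_1\cdots L_m$, whose outcome $\hat u$ is her estimate of $u=(u_1,\dots,u_m)$. The memories may be entangled and may have any finite dimension. Later, father $i$ applies a channel $\mathcal E_i^{u_i}$ from $L_i$ to $A_i^n$. The estimate $\hat u$ has weight

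$$w(\hat u|u):=F\big((\mathcal E_1^{u_1}\otimes\dots\otimes\mathcal E_m^{u_m})\circ\mathcal D_{\hat u}\big).$$

The code has error at most $\varepsilon$ if $w(u|u)\ge(1-\varepsilon)\sum_{\hat u}w(\hat u|u)>0$ for every $u$. For $m=1$ this is the criterion of Ref. [2].

***Retrocausal sum capacity***—A tuple $R\in[0,\infty)^m$ is *achievable* if, for all $\varepsilon,\eta\in(0,1)$ and all large $n$, some code has error at most $\varepsilon$ and $M_i\ge2^{n(R_i-\eta)}$ for all $i$. The achievable tuples form the closed region $\mathscr C(\mathcal N)$. The *sum capacity* $C_\Sigma(\mathcal N)$ is the supremum of $\sum_iR_i$ over this region. We write $\mathscr C^{\rm cl}$ and $C_\Sigma^{\rm cl}$ when the memories must be classical.

***Main result***—Put $h_m:=\sum_{a=1}^m1/a$, with $h_0=0$. Every quantum channel with $m$ inputs satisfies

$$\frac{C_{\rm retro}(\mathcal N)}{h_m+h_{m-1}}\le C_\Sigma(\mathcal N)\le C_{\rm retro}(\mathcal N).\tag{2}$$

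If the output is classical, the denominator improves to $h_m$. Both constants are optimal for every $m$ (Theorem 1). Thus two fathers always retain $2/5$ of the capacity, and $2/3$ of it when the output is classical. No larger fractions can be guaranteed.

For a classical channel $W(y|x_1,\dots,x_m)$ we determine both regions. A *queue* is a possibly empty sequence of distinct fathers, and $si$ denotes the queue $s$ with a new member $i$ appended. Consider jointly distributed variables consisting of an output $Y$ and an input tuple $X^s$ for every queue $s$. We require that $W(Y|X^\emptyset)>0$ almost surely and that $X^{si}$ agree with $X^s$ outside coordinate $i$. Put $\ell_s:=\mathbb E\log W(Y|X^s)\in[-\infty,0]$. Then $\mathscr C(W)$ is the closure of the set of tuples $R$ for which such variables exist with

$$\sum_{i\in s}R_i\le\ell_\emptyset-\ell_s\quad\text{for all queues }s,\qquad\sum_{i=1}^mR_i\le H(Y)+\ell_\emptyset+I_{\rm doe}(W).\tag{3}$$

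Here $H$ is the Shannon entropy. The region $\mathscr C^{\rm cl}(W)$ is obtained by also requiring a single tuple $X'$ with

$$X_i^s=X_i'\quad\text{whenever }i\in s\tag{4}$$

(Theorem 2). In effect, quantum memories let each father adapt his change of input to the changes of those ahead of him, in every possible order.

This difference can account for almost all of the factor $h_m$. There are classical channels with $C_\Sigma=C_{\rm retro}\ge(1-o(1))h_m\,C_\Sigma^{\rm cl}$ as $m\to\infty$ (Theorem 3).

***Strategies and extremal channels***—Each father needs only two modes, one for a right guess and one for a wrong guess. Suppose that $a$ fathers lower the logarithm of the weight by at least $jc/a$ whenever any $j$ of them change mode. They then achieve sum rate $c$. If no group can do this, we can change everyone's mode, a few fathers at a time, while lowering the logarithm by at most $ch_m$.

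A classical output can be copied, so the daughter can prepare the most likely and the least likely loop together. One pass through the fathers then connects the two. For a quantum output we use two passes, which overlap in one father. Our extremal channels show that this cost is unavoidable. Their most likely loop requires a measurement in one basis, and their least likely loop requires a complementary basis.

***Discussion***—Equation (2) settles how far the formula of Ref. [2] carries over to separated senders in the worst case. The guarantee concerns the total rate only, since a father whose input is ignored can send nothing. We do not obtain a single-letter region for general quantum channels. Our examples approach $h_m+h_{m-1}$ as the output dimension grows, and the best constant at a fixed output dimension remains open.

---

# Supplemental Material

## I. Notation

Let $[m]:=\{1,\dots,m\}$ and $R(S):=\sum_{i\in S}R_i$. A queue used in place of a set stands for its set of members.

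For a queue $s$, let $s[i]$ be its prefix ending in $i$, or the empty queue if $i\notin s$. The variables in Eq. (3) satisfy $X_i^s=X_i^{s[i]}$, because coordinate $i$ changes only when $i$ is appended.

If $\mathcal N$ maps classical inputs $x$ to states $\rho_x$, then

$$F(\mathcal K)=\sum_x\operatorname{Tr}[P(x)\rho_x],\qquad P(x):=\mathcal K^\dagger[|x\rangle\langle x|].\tag{S1}$$

For a classical channel this gives $F_{\max}=\sum_y\max_xW(y|x)$ and $F_{\min}=\sum_y\min_xW(y|x)$. Both are multiplicative, so the supremum in Eq. (1) is attained at $n=1$.

A use with fixed inputs and discarded output has weight $1$. Codes can be padded with such uses, so $C_\Sigma(\mathcal N^{\otimes n})\le nC_\Sigma(\mathcal N)$. The same holds for $C_\Sigma^{\rm cl}$.

## II. Retrocausal multiple access

An $n$-use *switch* consists of a channel $\mathcal D$ from $B^n$ to $L_1\cdots L_m$ and, for each father, two channels from $L_i$ to $A_i^n$, called modes $0$ and $1$. Let $\mathcal K_S$ be the resulting channel from $B^n$ to $A^n$ when exactly the fathers in $S$ use mode $1$, and put $F_S:=F(\mathcal K_S)$. Since both modes preserve the trace,

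$$\operatorname{Tr}_{A_i^n}\circ\,\mathcal K_S=\operatorname{Tr}_{A_i^n}\circ\,\mathcal K_{S\cup\{i\}}.\tag{S2}$$

**Lemma 1 (Reduction to switches).** *A tuple $R$ is achievable if and only if, for every $\eta>0$, there are an $n$ and an $n$-use switch with*

$$F_\emptyset>0,\qquad F_S\le2^{-n(R(S)-\eta)}F_\emptyset\quad\text{for all }S\subseteq[m].\tag{S3}$$

*The equivalence also holds when both codes and switches have classical memories.*

*Proof.* Given a switch, we apply the guess-and-check strategy of Ref. [2] to each message. The daughter draws $\hat u$ uniformly and adds $\hat u_i$ to $L_i$. Father $i$ uses mode $0$ exactly when $\hat u_i=u_i$. Then $w(\hat u|u)=F_{\{i:\hat u_i\ne u_i\}}/\prod_iM_i$, so the error is at most

$$\sum_{S\ne\emptyset}\frac{F_S}{F_\emptyset}\prod_{i\in S}(M_i-1).\tag{S4}$$

Use $t$ copies of a switch satisfying Eq. (S3), with $M_i=\lceil2^{tn(R_i-2\eta)}\rceil$. The error is at most $2^{m-tn\eta}$. Letting $t\to\infty$, padding, and then letting $\eta\to0$ shows that $R$ is achievable.

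Conversely, take a code with error at most $1/2$, with $n\ge2/\eta$, and with $M_i\ge2^{n(R_i-\eta/(2m))}$. Let the daughter apply her instrument and add $\hat u_i$ to $L_i$. Father $i$ encodes $\hat u_i$ in mode $0$ and a uniformly random message in mode $1$. Then $F_\emptyset=\sum_uw(u|u)>0$. Moreover, $F_S\prod_{i\in S}M_i$ is the sum of $w(\hat u|u)$ over the pairs $(\hat u,u)$ that agree outside $S$. Hence

$$F_S\prod_{i\in S}M_i\le\sum_{u,\hat u}w(\hat u|u)\le2F_\emptyset,$$

which implies Eq. (S3). Both constructions keep classical memories classical. ∎

## III. Retrocausal sum capacity

**Theorem 1 (Worst-case cost of separation).** *Let $m\ge1$.*

1. *Every finite-dimensional channel $\mathcal N_{A_1\cdots A_m\to B}$ satisfies Eq. (2), with infinite values allowed.*
2. *If the output is classical, then $C_\Sigma\ge C_{\rm retro}/h_m$. If the inputs are also classical, then $C_\Sigma^{\rm cl}\ge C_{\rm retro}/h_m$.*
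3. *Some classical channel has $C_{\rm retro}=h_m$ and $C_\Sigma=1$.*
4. *There are channels $\mathcal N_d$ with classical inputs and $d$-dimensional output such that $C_{\rm retro}(\mathcal N_d)\to h_m+h_{m-1}$ and $C_\Sigma(\mathcal N_d)\to1$ as $d\to\infty$.*

We prove the upper bounds on $C_\Sigma$ first and the lower bounds afterwards.

### A. Converse bound

Equation (S3) with $S=[m]$, together with Eq. (1), gives $C_\Sigma\le C_{\rm retro}$. For the extremal channels we use the constraints with $|S|=1$ instead.

**Lemma 2.** *Let $\mathcal N$ map classical inputs $x=(x_1,\dots,x_m)$ to states $\rho_x$, and let $\kappa\ge1$. Suppose that for each $x$ there are mutually commuting positive definite operators $G_x,G_{x,1},\dots,G_{x,m}$, and operators $\sigma_{x,i}$ that do not depend on $x_i$, such that*

$$\kappa^{-1}G_{x,i}\le\sigma_{x,i}\le\rho_x\le\kappa G_x,\qquad(G_x)^m\le2\prod_{i=1}^mG_{x,i}.$$

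*Then $C_\Sigma(\mathcal N)\le1+2m\log\kappa$.*

*Proof.* Take an $n$-use switch. Extend all the operators to input strings $x$ by tensor products, and let $P_S$ be the measurement associated with $\mathcal K_S$ in Eq. (S1). Then

$$F_\emptyset\le\kappa^n\sum_x\operatorname{Tr}[P_\emptyset(x)G_x].$$

By Eq. (S2), $\sum_{x_i}P_{\{i\}}(x)=\sum_{x_i}P_\emptyset(x)$. Since $\sigma_{x,i}$ does not depend on $x_i$,

$$F_{\{i\}}\ge\sum_x\operatorname{Tr}[P_{\{i\}}(x)\sigma_{x,i}]=\sum_x\operatorname{Tr}[P_\emptyset(x)\sigma_{x,i}]\ge\kappa^{-n}\sum_x\operatorname{Tr}[P_\emptyset(x)G_{x,i}].$$

For each $x$, evaluate the traces in a common eigenbasis $\{e\}$ of $G_x,G_{x,1},\dots,G_{x,m}$. Each sum becomes a sum of eigenvalues against the same nonnegative weights $\langle e|P_\emptyset(x)|e\rangle$. Hölder's inequality gives

$$\prod_iF_{\{i\}}\ge\kappa^{-mn}\Big(\sum_x\operatorname{Tr}\Big[P_\emptyset(x)\prod_iG_{x,i}^{1/m}\Big]\Big)^m\ge(2\kappa^{2m})^{-n}F_\emptyset^m.$$

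Comparing with Eq. (S3) yields $R([m])-m\eta\le1+2m\log\kappa$ for every achievable $R$ and every $\eta>0$. ∎

**Proposition 1 (Extremal classical channel).** *Let $x,y\in\{0,1\}^m$, and let $W(y|x)$ be proportional to $2^{h_a}$, where $a$ is the Hamming distance between $x$ and $y$. Then $C_{\rm retro}(W)=h_m$ and $C_\Sigma(W)\le1$.*

*Proof.* The normalization does not depend on $x$, so $F_{\max}/F_{\min}=2^{h_m}$. The quantity $\log W(y|x)-\log\min_{x_i}W(y|x)$ equals $1/a$ at each of the $a$ coordinates where $x$ and $y$ differ, and it vanishes at the others. Lemma 2 therefore applies with $\kappa=1$, $G_x=\rho_x$, and $G_{x,i}=\sigma_{x,i}=\sum_y\min_{x_i}W(y|x)\,|y\rangle\langle y|$. ∎

**Proposition 2 (Extremal quantum channels).** *For fixed $m$ and large $d$, there is a channel $\mathcal N_d$ with classical inputs and output space $\mathbb C^d$ such that*

$$C_{\rm retro}(\mathcal N_d)\ge h_m+h_{m-1}-O(d^{-1}),\qquad C_\Sigma(\mathcal N_d)\le1+O(d^{-1/2}).$$

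*Proof.* All implied constants depend only on $m$. Let $\mathsf Z$ and $\mathsf X$ be the standard and Fourier bases of $\mathbb C^d$. Each father's input is the name of a vector in $\mathsf Z\cup\mathsf X$. For $1\le a\le m$, define

$$g_v(a):=\begin{cases}h_a-1/m,&v\in\mathsf Z,\\ h_{m-a}-h_m,&v\in\mathsf X.\end{cases}$$

Given $x$, let $a_v$ count the fathers who name $v$, and let $a_{v,i}$ count those other than father $i$. Set

$$J_x:=\mathbb 1+\sum_{v:\,a_v\ge1}\big(2^{g_v(a_v)}-1\big)|v\rangle\langle v|,$$

$$J_{x,i}:=2^{-1/m}\mathbb 1+\sum_{v:\,a_{v,i}\ge1}\big(2^{\min\{g_v(a_{v,i}),\,g_v(a_{v,i}+1)\}}-2^{-1/m}\big)|v\rangle\langle v|.$$

The operator $J_{x,i}$ does not depend on $x_i$.

At most $m$ vectors are named in $x$, and distinct ones have overlap at most $d^{-1/2}$. The Gram–Schmidt process therefore replaces them by orthonormal vectors $\tilde v$ with $\|\tilde v-v\|=O(d^{-1/2})$. Substituting $\tilde v$ for $v$ defines commuting operators $\tilde J_x,\tilde J_{x,1},\dots,\tilde J_{x,m}$. Their eigenvalues lie in $[2^{-h_m},2^{h_m}]$, and they differ from the original operators by $O(d^{-1/2})$ in operator norm.

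In particular, $J_x>0$ for large $d$. We define $\mathcal N_d$ by $\rho_x:=J_x/\operatorname{Tr}J_x$. Since $\operatorname{Tr}J_x=d+O(1)$, there is a number $\theta\ge1$ with $\theta=1+O(d^{-1/2})$ such that, for all $x$ and $i$,

$$\theta^{-1}\tilde J_x\le d\rho_x\le\theta\tilde J_x,\qquad\theta^{-1}\tilde J_{x,i}\le J_{x,i}\le\theta\tilde J_{x,i}.\tag{S5}$$

The eigenvalues of $\Delta_i:=\log\tilde J_x-\log\tilde J_{x,i}$ are as follows.

| Eigenvector | Eigenvalue of $\Delta_i$ |
|---|---|
| $\tilde v$ with $v\in\mathsf Z$ | $1/a_v$ if father $i$ names $v$, and $0$ otherwise |
| $\tilde v$ with $v\in\mathsf X$ | $0$ if father $i$ names $v$, and $1/(m-a_v)$ otherwise |
| orthogonal to every $\tilde v$ | $1/m$ |

The table includes the case in which only father $i$ names $v$. There the eigenvalue is $g_v(1)+1/m$, which is $1$ for $v\in\mathsf Z$ and $0$ for $v\in\mathsf X$.

Every row gives $\Delta_i\ge0$ and $\sum_i\Delta_i\le1$. Equivalently, $\tilde J_{x,i}\le\tilde J_x$ and $(\tilde J_x)^m\le2\prod_i\tilde J_{x,i}$. By Eq. (S5), Lemma 2 applies with

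$$G_x=\tilde J_x/d,\qquad G_{x,i}=\tilde J_{x,i}/d,\qquad\sigma_{x,i}=J_{x,i}/(\theta^2d),\qquad\kappa=\theta^3.$$

This proves the bound on $C_\Sigma$.

Finally, let $\mathcal K$ measure $B$ in one of the two bases and write the outcome into all $m$ inputs. Its weight is $\sum_v\langle v|\rho_{(v,\dots,v)}|v\rangle$. This equals $(1+O(d^{-1}))2^{h_{m-1}}$ for $\mathsf Z$ and $(1+O(d^{-1}))2^{-h_m}$ for $\mathsf X$. Equation (1) gives the bound on $C_{\rm retro}$. ∎

### B. Achievability

The next lemma is a harmonic potential argument, similar in spirit to those used for fair cost sharing [11].

**Lemma 3 (Descent).** *Let $C_\Sigma(\mathcal N)<c<\infty$. For a one-use switch, let $f(U):=F_{[m]\setminus U}$ be the weight when $U$ is the set of fathers in mode $0$. Then*

$$f(U)\le2^{ch_{|U|}}f(\emptyset)\quad\text{for all }U\subseteq[m].\tag{S6}$$

*Moreover, at least one of the following holds:*

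*(a) $f([m])\le2^{c(h_m-1)}f(\{i\})$ for some $i$;*

*(b) $m\ge2$ and $f([m])\le2^{c(h_m-1/2)}f(\emptyset)$.*

*For a switch with classical memories, it suffices that $c>C_\Sigma^{\rm cl}(\mathcal N)$.*

*Proof.* We claim that every nonempty $U$ has a proper subset $U'$ with

$$f(U)\le2^{c(|U|-|U'|)/|U|}f(U').\tag{S7}$$

Suppose not. Then $f(U)>0$. Make the fathers outside $U$ use their mode-$1$ channel in both modes. The new switch satisfies

$$F_S=f(U\setminus S)\le2^{-c|S\cap U|/|U|}F_\emptyset.$$

By Lemma 1, the members of $U$ simultaneously achieve rate $c/|U|$ each. Their sum rate is $c$, a contradiction.

Now iterate Eq. (S7) until the empty set is reached. Since $(|U|-|U'|)/|U|\le h_{|U|}-h_{|U'|}$, this proves Eq. (S6).

For the last assertion, start the iteration at $[m]$ and let $V$ be its last nonempty set. Then

$$f([m])\le2^{c(h_m-h_{|V|})}f(V),\qquad f(V)\le2^cf(\emptyset).$$

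If $|V|=1$, the first inequality is (a). Otherwise $h_{|V|}\ge3/2$, and the two together give (b). ∎

**Proposition 3.** *The lower bounds in parts 1 and 2 of Theorem 1 hold.*

*Proof.* We may assume that the sum capacity in question is finite. Let $c$ exceed it, and let $\mathcal K^+$ and $\mathcal K^-$ be channels attaining $F_{\max}$ and $F_{\min}$.

Suppose first that the output is classical. The daughter copies it, applies $\mathcal K^+$ to one copy and $\mathcal K^-$ to the other, and gives father $i$ the $A_i$ share of each result. He sends the first share in mode $0$ and the second in mode $1$. Equation (S6) gives

$$F_{\max}\le2^{ch_m}F_{\min}.\tag{S8}$$

If the inputs are also classical, the shares can be measured in advance, so classical memories suffice.

Now let $\mathcal N$ be arbitrary. Write $\mathcal K_V^\pm$ for $\mathcal K^\pm$ followed by resetting every $A_i$ with $i\notin V$ to $|0\rangle$. Note that $\mathcal K_\emptyset^+=\mathcal K_\emptyset^-$. We use three switches.

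In the first, the daughter applies $\mathcal K^-$ and distributes the shares. Each father sends $|0\rangle$ in mode $0$ and his share in mode $1$. Equation (S6) with $U=[m]\setminus V$ gives

$$F(\mathcal K_V^-)\le2^{ch_{m-|V|}}F_{\min}.\tag{S9}$$

In the second, she gives all of $B$ to one father $i$. He applies $\mathcal K^+$ in mode $0$ and $\mathcal K^-$ in mode $1$, and sends the $A_i$ share. The others always send $|0\rangle$. Equation (S6) with $U=\{i\}$ gives

$$F(\mathcal K_{\{i\}}^+)\le2^cF(\mathcal K_{\{i\}}^-).\tag{S10}$$

In the third, she applies $\mathcal K^+$ and distributes the shares. Each father sends his share in mode $0$ and $|0\rangle$ in mode $1$, so that $f(U)=F(\mathcal K_U^+)$. If case (a) of Lemma 3 holds for this switch, then Eqs. (S10) and (S9) give

$$F_{\max}\le2^{c(h_m-1)}\,2^c\,2^{ch_{m-1}}F_{\min}=2^{c(h_m+h_{m-1})}F_{\min}.\tag{S11}$$

If case (b) holds, Eq. (S9) with $V=\emptyset$ gives $F_{\max}\le2^{c(2h_m-1/2)}F_{\min}$. This implies the same bound, because $2h_m-1/2\le h_m+h_{m-1}$ for $m\ge2$.

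Apply Eqs. (S8) and (S11) to $\mathcal N^{\otimes n}$ with $nc$ in place of $c$, as padding permits. Equation (1) then gives $C_{\rm retro}\le ch_m$ and $C_{\rm retro}\le c(h_m+h_{m-1})$, respectively. Let $c$ decrease to the sum capacity. ∎

These lower bounds match the estimates in Propositions 1 and 2. Parts 3 and 4 follow, and Theorem 1 is proved.

## IV. Capacity regions of classical channels

**Theorem 2 (Capacity regions).** *Let $W$ be a classical channel with $m$ inputs and finite alphabets. Then $\mathscr C(W)$ is the closure of the set of tuples satisfying Eq. (3) for some variables $(Y,(X^s)_s)$ as specified there. The same holds for $\mathscr C^{\rm cl}(W)$ when the variables must also satisfy Eq. (4).*

### A. Converse bound

Let $R$ be achievable, and take a switch satisfying Eq. (S3). Let $P_S(x|y)$ be the distribution of the input string when $\mathcal K_S$ acts on the output string $y$. Thus $F_S=\sum_{x,y}W^n(y|x)P_S(x|y)$.

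For each $y$ we couple these distributions. Draw $x^\emptyset$ from $P_\emptyset(\cdot|y)$. Obtain $x^{si}$ from $x^s$ by redrawing father $i$'s string from $P_{si}(\cdot|y)$, conditioned on the other fathers' strings. By Eq. (S2) and induction, $x^s$ has distribution $P_s(\cdot|y)$.

With classical memories we use a different coupling. Draw the memory contents, and run both modes of every father on them. Let $x^s$ consist of the mode-$1$ strings of the members of $s$ and the mode-$0$ strings of the others. Again $x^s$ has distribution $P_s(\cdot|y)$, and now Eq. (4) holds as well.

In either case, call the coupling $\nu(\cdot|y)$ and define the probability distribution

$$\mu\big(y,(x^s)_s\big):=W^n(y|x^\emptyset)\,\nu\big((x^s)_s\,|\,y\big)/F_\emptyset.$$

Let $(Y,(X^s)_s)$ be the letters at a uniformly random position of a sample from $\mu$. Jensen's inequality gives

$$\frac{F_s}{F_\emptyset}\ge\mathbb E_\mu\frac{W^n(y|x^s)}{W^n(y|x^\emptyset)}\ge2^{n(\ell_s-\ell_\emptyset)}.$$

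Taking logarithms in the definition of $\mu$ and averaging gives

$$\log F_\emptyset=n\ell_\emptyset+H_\mu(y)-\mathbb E_\mu D\big(\mu(\cdot|y)\,\|\,\nu(\cdot|y)\big)\le n\big(\ell_\emptyset+H(Y)\big).$$

Here we used nonnegativity of the relative entropy $D$, and subadditivity and concavity of the entropy. Finally, $F_{[m]}\ge2^{-nI_{\rm doe}(W)}$. Combining these three bounds with Eq. (S3) shows that Eq. (3) holds with $\eta$ added to each right-hand side.

It remains to remove $\eta$. Let $I:=\{i:R_i>0\}$, and suppose $I$ is nonempty and $\eta<\min_{i\in I}R_i$. Replace each $X^s$ by the variable whose queue is $s$ with the fathers outside $I$ deleted. This preserves all requirements on the variables, including Eq. (4) when it applies. The tuple equal to $R_i-\eta$ on $I$ and to $0$ elsewhere then satisfies Eq. (3). Letting $\eta\to0$ puts $R$ in the closure.

If $I$ is empty, then $R=0$. In that case Eq. (3) holds with every $X^s$ equal to a fixed $x$ and $Y\sim W(\cdot|x)$.

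### B. Achievability

We need the fathers in mode $1$ to arrange themselves in a queue without communicating. The following lemma achieves this in all but a small fraction of many rounds. Let $\Lambda_i$ be the set of queues ending in $i$.

**Lemma 4 (Queues from entanglement).** *For every $\delta>0$ there are an integer $b$, a number $p>0$, an $m$-partite state, and two measurements (modes) for each father, with the following properties. Father $i$ obtains an answer in $\Lambda_i\cup\{\emptyset\}$ for each of $b$ rounds.*

1. *If everyone uses mode $0$, then all answers are $\emptyset$ with probability at least $p$.*
2. *Let $S$ be the set of fathers in mode $1$. With certainty, all but at most $\delta b$ rounds have answers $(s[1],\dots,s[m])$ for some queue $s\supseteq S$, which may depend on the round.*

The mechanism is easiest to see for two fathers. Let $|t\rangle$ mean that the order is $21$ in the first $t$ of $q$ rounds and $12$ in the rest. Consider the vector

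$$\sum_{t=0}^q|t,t\rangle-\sum_{t=1}^q|t,t-1\rangle.$$

If both fathers read $t$, they disagree in at most one round. If either projects onto the uniform superposition, the sum telescopes and the other finds himself first in every round. Yet both projections can succeed together. For $q=1$ this is Hardy's paradox [12].

For general $m$ we use the Artin–Rees lemma [13, Corollary 10.10] in the following form. If $\mathfrak I$ is an ideal of a Noetherian ring, $\mathcal M$ is a finitely generated module, and $\mathcal M'$ is a submodule, then there is an integer $a$ with $\mathfrak I^k\mathcal M\cap\mathcal M'\subseteq\mathfrak I^{k-a}\mathcal M'$ for all $k$. Nonpositive powers denote the whole ring.

*Proof of Lemma 4.* We first construct the amplitudes of the state. For $S\subseteq[m]$, let $\mathcal P_S$ be the real polynomial ring with one variable $z_\lambda$ for each $\lambda\in\prod_{i\in S}\Lambda_i$. In particular, $\mathcal P_\emptyset=\mathbb R[z]$. Call $\lambda$ *consistent* if $\lambda=(s[i])_{i\in S}$ for some ordering $s$ of $S$. Let $\mathfrak I_S$ be the ideal generated by the consistent variables, so that $\mathfrak I_\emptyset=(z)$.

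For $T\subseteq S$, restricting $\lambda$ to $T$ defines a surjective, degree-preserving homomorphism $\pi_T:\mathcal P_S\to\mathcal P_T$. Every ordering of $T$ is a prefix of an ordering of $S$, so

$$\pi_T(\mathfrak I_S)\supseteq\mathfrak I_T.\tag{S12}$$

We claim that there are constants $r_S$ such that, for every $q$, there are homogeneous polynomials $c_S$ of degree $q$ with

$$c_\emptyset=z^q,\qquad\pi_Tc_S=c_T\ \text{ for }T\subseteq S,\qquad c_S\in\mathfrak I_S^{\,q-r_S}.\tag{S13}$$

We argue by induction on $|S|$, starting from $r_\emptyset=0$. Regard $\mathcal M:=\bigoplus_{T\subsetneq S}\mathcal P_T$ as a finitely generated $\mathcal P_S$-module through the maps $\pi_T$, and let $\pi:=(\pi_T)_T:\mathcal P_S\to\mathcal M$. By Eq. (S12), the family $c:=(c_T)_{T\subsetneq S}$ lies in $\mathfrak I_S^{\,q-r'}\mathcal M$, where $r':=\max_{T\subsetneq S}r_T$.

The family also lies in $\pi(\mathcal P_S)$. To see this, fix one element of each $\Lambda_i$, and let $\iota_T:\mathcal P_T\to\mathcal P_S$ be the homomorphism that fills the missing coordinates with these elements. Consider

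$$\sum_{T\subsetneq S}(-1)^{|S\setminus T|+1}\iota_Tc_T.$$

Under $\pi_{S\setminus\{i\}}$, the terms for $T$ and $T\cup\{i\}$ cancel whenever $T\subsetneq S\setminus\{i\}$, and only $c_{S\setminus\{i\}}$ remains. Hence $\pi$ maps this polynomial to $c$.

The Artin–Rees lemma now gives $c\in\pi(\mathfrak I_S^{\,q-r'-a})$, with $a$ independent of $q$. Put $r_S:=r'+a$, and let $c_S$ be the degree-$q$ part of a preimage in this homogeneous ideal. This proves Eq. (S13). Write $r:=\max_Sr_S$.

Identify $c_S$ with a symmetric tensor indexed by $q$ tuples $\lambda$, one for each of $q$ rounds. Under this identification, $\pi_T$ sums over the indices of the fathers outside $T$. By Eq. (S13), the entries of $c_{[m]}$ sum to $1$. Since $\mathfrak I_S$ is generated by variables, every nonzero entry of $c_S$ has at most $r$ inconsistent rounds.

Let $|\Psi\rangle$ be the state with amplitudes proportional to $c_{[m]}$, where father $i$ holds $(\mathbb C^{\Lambda_i})^{\otimes q}$. A father may *read* his share in the standard basis, or *test* it with the projector onto the uniform superposition. If the fathers in $T$ read and all others pass the test, the amplitudes of the readings are proportional to $c_T$. At most $r$ rounds are then inconsistent.

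Now distribute $q$ copies of $|\Psi\rangle$, giving $b=q^2$ rounds. In mode $1$, a father reads every copy. In mode $0$, he tests the copies in order until a test fails, and then reads all later copies. He answers $\emptyset$ in the rounds of a tested copy, and reports his readings in the others.

Each father fails at most once, so at most $m$ copies involve a failed test. The probability of a complete record is the product of the probabilities of its outcomes on the separate copies. Hence, with certainty, each copy without a failure has at most $r$ inconsistent rounds, and its set of readers contains $S$. At most $(m+r)q$ rounds therefore violate property 2, and we choose $q\ge(m+r)/\delta$.

Finally, the entries of $c_{[m]}$ have nonzero sum, so all tests pass with positive probability when everyone uses mode $0$. This is property 1. ∎

We can now finish the proof of Theorem 2. Fix variables and a tuple $R$ satisfying Eq. (3). Fix $\delta\in(0,1)$, and take $b$ and $p$ from Lemma 4. For large $k$, choose strings $y$ and $(x^s)_s$ of length $k$ whose joint type has the same support as the law of $(Y,(X^s)_s)$ and converges to it. Put $n:=bk$, and let $\mathcal T$ be the set of rearrangements of $b$ copies of $y$. Then $|\mathcal T|=2^{nH(Y)+o(n)}$.

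**Strategy 1 (Queue switch).**

- **Daughter.** She distributes the state of Lemma 4 and gives every father a copy of the output string.
- **Fathers, if the output lies in $\mathcal T$.** They split the uses, by an agreed rule, into $b$ blocks on each of which the output reads $y$. Father $i$ measures according to his mode. In each block he sends $x_i^t$, where $t$ is his answer for the corresponding round.
- **Fathers, otherwise.** In both modes they send an agreed input string that minimizes the probability of the observed output.

Property 1 of Lemma 4 gives $F_\emptyset\ge p\,|\mathcal T|\,2^{n\ell_\emptyset-o(n)}$.

A round with answers $(s[i])_i$ produces the input $x^s$. If $s\supseteq S$, Eq. (3) bounds the factor contributed by its block:

$$W^k(y|x^s)\le2^{k(\ell_\emptyset-R(S))+o(k)}.$$

Every other block contributes at most $1$. Since $\ell_\emptyset-R(S)\le0$, property 2 gives

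$$F_S\le|\mathcal T|\,2^{(1-\delta)n(\ell_\emptyset-R(S))+o(n)}+2^{-nI_{\rm doe}(W)}.$$

The last term accounts for the outputs outside $\mathcal T$. Divide by $F_\emptyset$ and apply the final constraint of Eq. (3) to that term. This yields

$$F_S/F_\emptyset\le2^{-nR(S)+n\delta(R([m])-\ell_\emptyset)+o(n)}.$$

As $\delta$ is arbitrary, Lemma 1 shows that $R$ is achievable.

If Eq. (4) holds, no entangled state is needed. On outputs in $\mathcal T$, father $i$ sends $x_i^\emptyset$ in mode $0$ and $x_i'$ in mode $1$. The same estimates hold with $b=p=1$ and $\delta=0$. Both capacity regions are closed, so Theorem 2 follows. ∎

## V. Examples

Let each father's alphabet be a finite abelian group, and let $g$ be a real function on the product of these groups. Consider the additive channel $W(y|x)\propto2^{g(y-x)}$. It has $C_{\rm retro}(W)=\max g-\min g$.

With $Z^s:=Y-X^s$, the queue constraints in Eq. (3) become

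$$R(s)\le\mathbb E\big[g(Z^\emptyset)-g(Z^s)\big].\tag{S14}$$

Given any such variables $Z^s$, we may take $Y$ uniform and independent of them. The final constraint of Eq. (3) then reads $R([m])\le\mathbb E\,g(Z^\emptyset)-\min g$, which follows from Eq. (S14). So Eq. (S14) alone determines the regions.

### A. Two fathers

Take both alphabets to be $\mathbb Z_3$, with

$$\big(g(z_1,z_2)\big)_{z_1,z_2}=\begin{pmatrix}4&2&3\\2&2&0\\3&0&2\end{pmatrix}.$$

Along both paths $(0,0)\to(1,0)\to(1,2)$ and $(0,0)\to(0,1)\to(2,1)$, the values of $g$ are $4,2,0$. Thus $(2,2)$ is achievable, and $C_\Sigma=C_{\rm retro}=4$.

For classical memories, add the constraints for $\{1\}$, $\{2\}$, and $\{1,2\}$ with weights $2$, $2$, and $1$:

$$3(R_1+R_2)\le\max_{z,z'}\big[5g(z_1,z_2)-2g(z_1',z_2)-2g(z_1,z_2')-g(z_1',z_2')\big]=10.$$

Only the three points $z$ with $g(z)>2$ need checking. Hence $C_\Sigma^{\rm cl}\le10/3$.

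### B. Many fathers

**Theorem 3 (Advantage of quantum memory).** *Every classical channel with $m$ inputs satisfies $C_\Sigma\le h_mC_\Sigma^{\rm cl}$. As $m\to\infty$, there are classical channels, with alphabets growing with $m$, for which*

$$C_\Sigma=C_{\rm retro}\ge\log m-O(\log\log m),\qquad C_\Sigma^{\rm cl}\le\log e+o(1).$$

*Proof.* The first assertion follows from Theorem 1.

For the second, put $p:=1/\ln m$, $D:=\ln^5m$, and $\phi(d):=\log(1+d/D)$. Father $i$'s alphabet is $\Lambda_i\cup\{\emptyset\}$, with any cyclic group structure. Define

$$d_k(z):=\min_{t:\,|t|=k}\#\{i\in t:z_i\ne t[i]\},\qquad g(z):=\frac1m\sum_{k=1}^m\phi\big(d_k(z)\big),$$

where the minimum is over queues of length $k$. Put $z^s:=(s[i])_{i\in[m]}$. Since $0\le d_k\le k$, with $d_k(z^\emptyset)=k$, the function $g$ is nonnegative and has maximum

$$g_{\max}=g(z^\emptyset)=\frac1m\sum_{k=1}^m\phi(k)\ge\frac1m\log\frac{m!}{D^m}\ge\log\frac m{eD}.$$

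*Quantum memories.* Truncating or extending $s$ shows that $d_k(z^s)\le\max\{k-|s|,0\}$. Since $\phi$ is increasing,

$$g(z^s)\le\frac1m\sum_{k=1}^{m-|s|}\phi(k)\le\Big(1-\frac{|s|}m\Big)g_{\max}.$$

The tuples $z^{si}$ and $z^s$ differ only in coordinate $i$. By Eq. (S14), every father can therefore send at rate $g_{\max}/m$. Hence $C_\Sigma=C_{\rm retro}=g_{\max}$.

*Classical memories.* Let $S$ contain each father independently with probability $p$. Given tuples $z$ and $z'$, let $z^S$ agree with $z'$ on $S$ and with $z$ elsewhere. Averaging Eq. (S14) over $S$, under the restriction in Eq. (4), gives

$$p\,C_\Sigma^{\rm cl}\le\max_{z,z'}\mathbb E_S\big[g(z)-g(z^S)\big].\tag{S15}$$

Fix $z$, $z'$, and $k$, and put $d:=d_k(z)$. We bound the expectation of $\phi(d)-\phi(d_k(z^S))$. This is nonpositive if $d=0$, so assume $d\ge1$.

For each entry of $z$ or $z'$ that is a queue of length at most $k$, fix one extension to length $k$. Add one arbitrary queue of length $k$. This gives a family of at most $2m+1$ queues that does not depend on $S$.

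The minimum defining $d_k(z^S)$ is attained in this family. Indeed, take a minimizer $t$. If it has no matching position, every queue is a minimizer. Otherwise its last matching prefix is an entry of $z$ or $z'$, and the fixed extension of that prefix matches wherever $t$ does.

For each $t$ in the family, fix $d$ fathers $i\in t$ with $z_i\ne t[i]$, and let $\beta_t$ count those who lie in $S$. The others still mismatch in $z^S$, so $d_k(z^S)\ge d-\max_t\beta_t$. Hoeffding's inequality [14] gives

$$\Pr\big[\beta_t>pd+p^2(D+d)\big]\le e^{-2p^4(D+d)^2/d}\le e^{-8p^4D}=m^{-8}.$$

If none of these events occurs, then

$$\phi(d)-\phi\big(d_k(z^S)\big)\le-\log\Big(1-\frac{\max_t\beta_t}{D+d}\Big)\le-\log(1-p-p^2).$$

In any case the difference is at most $\log(1+m)$. Averaging over $k$ and using Eq. (S15), we obtain for large $m$

$$C_\Sigma^{\rm cl}\le\frac{-\log(1-p-p^2)+(2m+1)m^{-8}\log(1+m)}p=\log e+o(1).\qquad∎$$
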